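# The complexity of the limits of successive projection methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Successive projections onto intersecting polyhedra converge to a common point, which need not be the nearest one. The method of Dykstra and Han does find the nearest point, and for two polyhedra or any number of halfspaces its multipliers also converge. We ask which common point and which multipliers are obtained. For rational data written in binary, we prove that approximating either of these limits within 1/4 is PSPACE-hard, both for two polyhedra and for a list of halfspaces. For two polyhedra, both limits can be computed to any number of digits in polynomial space, and to relative accuracy δ in time polynomial in the input size and 1/δ. The hardness extends to the solutions selected by cyclic coordinate descent for the lasso, by gradient descent on a convex piecewise quadratic function, and by the proximal point method for linear programming.

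*Key words:* Successive projection, Dykstra's algorithm, Lagrange multipliers, PSPACE.

## 1. Introduction

We consider the problem

$$\text{(P)}\qquad \min\ \tfrac12\|x-d\|^2\quad\text{s.t.}\quad x\in C:=C_1\cap\cdots\cap C_m,$$

where the $C_i$ are polyhedra in $R^n$ and $C\ne\emptyset$. Han [12] discusses two methods that project onto one set at a time. The straightforward method converges to a point of $C$ [5], but in general not to the solution of (P). The second method keeps a normal vector, or multiplier, for each set and does solve (P). It is also known as Dykstra's algorithm [4], and for halfspaces it is Hildreth's method [13].

Han stresses that the multipliers are what is computed in practice, and proves that they converge when the dual solution is unique. Luo and Tseng [18] removed the uniqueness assumption for halfspaces. Recent work gives detailed rates of convergence [20, 24].

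These results do not say which point of $C$ the first method selects, or which dual solution the second selects. For affine sets both questions reduce to linear algebra. For polyhedra one might hope that the limits solve some auxiliary convex program.

We show that, unless P = PSPACE, neither limit has a description that can be evaluated efficiently. Approximating either one within $1/4$ is PSPACE-hard (Theorems 4.4 and 4.5). For the straightforward method this holds for halfspaces, and also for an orthant and an affine subspace. For the multipliers it holds for halfspaces, and also for two polyhedral cones, with $\operatorname{int}C\neq\emptyset$. By contrast, the solution of (P) and *some* dual solution can be found in polynomial time.

Our instances contain numbers with polynomially many digits, so the accuracy $1/4$ is exponentially small relative to the data. For two sets this is unavoidable unless P = PSPACE: relative accuracy $\delta$ can be reached in time polynomial in the input size and $1/\delta$ (Theorem 4.8). We also prove polynomial space upper bounds for the straightforward method and for the multipliers of two sets (Theorem 4.7).

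The closest earlier results show that it is PSPACE-hard to predict the simplex method [11], online gradient descent for support vector machines [7], and Wolfe's minimum-norm-point method [9]. Those methods make discontinuous choices, which can serve as logical gates. Projections are nonexpansive, so they cannot amplify a difference or restore a decaying signal. We know of no earlier hardness result for their limits. A negative result of a different kind, on the cycles generated by sets with no common point, is given in [1].

Our construction stores the state of a computation in a vector that is only rotated. This suffices by the work of Barrington [2] and Cai and Furst [6]. The rotations are carried out by many small projections, a classical device used for example by Hundal [15]. They are selected by a circuit built into a linear program, as in [10]. The circuit reads a clock through repeated folding, as in the Klee–Minty cube [16]. The main work is to make a single nonexpansive iteration of polynomial size do all of this for exponentially many steps.

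Section 2 states the methods. Section 3 constructs the linear program, Section 4 proves the complexity results, and Section 5 gives applications.

Norms are Euclidean, $e_i$ is a coordinate vector, and $v_+$ is the coordinatewise positive part of $v$. We write $N_K(z)$ for the normal cone of $K$ at $z$, and $\delta^*(\cdot\,|\,K)$ for the support function of $K$.

## 2. The methods

Let $P_i$ be the projector onto $C_i$.

**Method S.** Set $x^{(0)}=d$ and $x^{(k)}=P_m\cdots P_1x^{(k-1)}$.

**Method H.** Set $y_1^{(0)}=\cdots=y_m^{(0)}=0$. In iteration $k$ compute, for $i=1,\dots,m$,

$$y_i^{(k)}=(I-P_i)\Big(d-\sum_{j<i}y_j^{(k)}-\sum_{j>i}y_j^{(k-1)}\Big).\tag{2.1}$$

Method H is the method of [12] with the primal iterates $d-\sum y_i^{(k)}$ eliminated. It minimizes, one block at a time, the objective of

$$\text{(D}'\text{)}\qquad \min\ \tfrac12\Big\|d-\sum y_i\Big\|^2+\sum\delta^*(y_i\,|\,C_i).$$

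By the *limit of Method H* we always mean the limit of $(y_1^{(k)},\dots,y_m^{(k)})$.

An instance consists of a rational point $d$ and rational inequalities for the sets $C_i$, written in binary. The dimension is part of the input. We call a quantity *moderate* if it is at most $2^{\mathrm{poly}}$, for a fixed polynomial in the input size. An integer bound on a moderate quantity can be written down in polynomial time.

We use three standard facts.

(a) Rational convex quadratic programs can be solved exactly in polynomial time [17].

(b) A nonempty rational polyhedron $K=\{\xi\mid A\xi\le b\}$ contains a point of polynomial size, and a finite optimal value of a rational linear program has polynomial size. Moreover, $\operatorname{dist}(\xi,K)\le H\|(A\xi-b)_+\|$ for all $\xi$, with $H\ge1$ moderate [14, 21].

(c) Deciding the truth of a closed prenex quantified Boolean formula is PSPACE-complete [22].

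Throughout, $\Phi$ is such a formula, with $q$ quantifiers. Each hardness proof constructs one instance from $\Phi$ in polynomial time, and reads the truth of $\Phi$ from any point within $1/4$ of the limit.

## 3. An auxiliary linear program

The first lemma is due to Barrington [2] and Cai and Furst [6]. We recall its proof. Products of permutations are read from left to right.

**Lemma 3.1.** *There is a word of $4^q$ permutations of $\{1,\dots,5\}$ whose product is $\pi=(1\,2\,3\,4\,5)$ if $\Phi$ is true, and the identity otherwise. Its $j$-th letter is computable from $\Phi$ and $j$ in polynomial time.*

**Proof.** There are 5-cycles $\rho_1,\rho_2$ whose commutator $\rho_3$ is a 5-cycle [2]. For $a,b\in\{0,1\}$ we then have $\rho_1^a\rho_2^b\rho_1^{-a}\rho_2^{-b}=\rho_3^{ab}$. All 5-cycles are conjugate, and $\pi^{1-a}=\pi(\pi^{-1})^a$. Hence each of $\pi^{a\wedge b}$ and $\pi^{a\vee b}$ can be written as

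$$g_0\,\pi^a g_1\,\pi^b g_2\,\pi^a g_3\,\pi^b g_4$$

with constant permutations $g_i$. Apply this recursively to the quantifiers, absorbing the constants into adjacent letters. The base-four digits of $j$ specify a truth assignment and at most $2q$ absorbed constants, and these determine the $j$-th letter. □

Next we replace permutations by projections.

**Lemma 3.2.** *There are $T=2^p$, with $p=O(q+1)$, and nonzero vectors $a_0,\dots,a_{T-1}\in Z^7$, computable from $\Phi$ and their index in polynomial time, with the following property. Let $r^0=e_1$, and let $r^{j+1}$ be the projection of $r^j$ onto $\{r\mid\langle a_j,r\rangle\le0\}$. If $\Phi$ is false, then $r_7^j=0$ for all $j$. If $\Phi$ is true, then $r_7^T\ge7/8$.*

**Proof.** Let $M=256\cdot4^q$. For distinct positions $i,i'$, a *move* from $i$ to $i'$ consists of projections onto the hyperplanes

$$(M-l)\,r_{i'}=l\,r_i,\qquad l=1,\dots,M.$$

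Each is carried out by projecting onto two opposite halfspaces.

Only the coordinates $i$ and $i'$ change. In their plane the hyperplanes, including the one for $l=0$, are lines turning from the $i$-axis to the $i'$-axis. Consecutive angles are at most $2/M$, because $\arctan(s/(1-s))$ has derivative at most 2. Suppose that $r_{i'}=0$ before the move. Then the move sets position $i$ to zero and transfers its content to position $i'$, multiplied by a factor between $(1-2/M^2)^M\ge1-2/M$ and 1.

Three moves through the empty position 6 exchange two of the first five positions. Thus each letter of Lemma 3.1 takes at most 12 moves. We pad it to $32M$ projections by repeating the halfspace $r_6\le0$. After the last letter we make one move from 2 to 7, and pad the whole sequence to length $T=64M4^q$.

Between moves exactly one coordinate is nonzero. If $\Phi$ is false it ends in position 1, and the last move acts on two zeros. If $\Phi$ is true it ends in position 7, with value at least $1-26\cdot4^q/M>7/8$. □

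We now compress this exponentially long sequence into one linear program of polynomial size. Put

$$\varepsilon=1/(400T).$$

**Proposition 3.3.** *From $\Phi$ one can compute in polynomial time a rational polyhedron $K=\{\xi\mid A\xi\le b\}$, rational vectors $c,\ell$ with $\|\ell\|=1$, and an integer $B\ge1$, with the following property. There is a continuous, piecewise smooth curve $z:[0,\infty)\to K$ with $z(0)=0$, $z(t)\ge0$, and $z(t)=\bar z$ for $t\ge T$, such that:*

(a) *For all but finitely many $t$ there is $\nu(t)\in N_K(z(t))$, piecewise continuous in $t$, with*
$$\|\dot z(t)-c+\nu(t)\|\le\varepsilon,\qquad \|\dot z(t)\|,\ \|c\|,\ \|\nu(t)\|\le B.$$

(b) *The point $\bar z$ maximizes $\langle c,\cdot\rangle$ on $K$. If $z(t)$ is within $1/8$ of any maximizer, then $t\ge T-\frac12$.*

(c) *If $\Phi$ is false, then $\langle\ell,z(t)\rangle=0$ for all $t$. If $\Phi$ is true, then $\langle\ell,z(t)\rangle\ge7/8$ for $t\ge T-\frac12$.*

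**Proof.** *Step 1: the circuit.* We use a circuit with one real input $\tau\in[0,T]$ and gates

$$w_i=\big(L_i(\tau,w_1,\dots,w_{i-1})\big)_+,\qquad i=1,\dots,N,$$

where the $L_i$ are rational affine functions. Its outputs are affine functions of $(\tau,w)$.

Let the weights $\omega_l$ run through $\pm1,\pm2,\pm4,\dots,\pm M$. We construct in polynomial time a circuit with outputs $\gamma$ and $\beta_{il}$, $1\le i\le7$, such that for $\tau\in[j,j+1]$:

- $\gamma=\min\{1,\,4|\tau-j-\frac12|\}$, and every $\beta_{il}$ lies in $[0,1]$;
- if $|\tau-j-\frac12|\le\frac14$, then every $\beta_{il}$ is 0 or 1, and $\sum_l\omega_l\beta_{il}$ is the $i$-th entry of $a_j$.

Put $\tau_0=\tau$ and $\tau_i=|\tau_{i-1}-2^{p-i}|$ for $i=1,\dots,p$. Each $\tau_i$ maps $[j,j+1]$ isometrically onto an interval with integer endpoints, and $\tau_p\in[0,1]$. Hence $|\tau_p-\frac12|=|\tau-j-\frac12|$, which gives $\gamma$.

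On the middle half of $[j,j+1]$, each $s_i=\tau_{i-1}-2^{p-i}$ has constant sign and $|s_i|\ge\frac14$. The quantity

$$(2s_i+\tfrac12)_+-(2s_i-\tfrac12)_+$$

always lies in $[0,1]$, and on this middle half it is the bit recording the sign of $s_i$. Undoing the folds recovers $j$ from these bits in polynomial time. Therefore a Boolean circuit, constructible in polynomial time, computes suitable $\beta_{il}$ from them. We realize its NAND gates as $1-(a+b-1)_+$, which maps $[0,1]^2$ into $[0,1]$.

Write $w(t)$ for the gate values at input $t$. This function is piecewise affine with moderate slopes.

*Step 2: the polyhedron and the curve.* In the variables $(\tau,w,u,r)$, with $r\in R^7$, let $K_0$ be defined by

$$\tau\le T,\qquad w_i\ge0,\qquad w_i\ge L_i(\tau,w),\tag{3.1}$$

$$|u_{il}|\le\beta_{il}(\tau,w),\qquad |u_{il}-r_i|\le1-\beta_{il}(\tau,w),\tag{3.2}$$

$$\sum_{i,l}\omega_lu_{il}\le\Gamma\,\gamma(\tau,w),\qquad\text{where }\Gamma=7\sum_l|\omega_l|.\tag{3.3}$$

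The inequalities (3.2) are the usual linearization of a product [19].

For $0\le t\le T$ define a curve by $\tau=t$, $w=w(t)$ and $u_{il}=\beta_{il}r_i(t)$, with $r(t)$ as follows. On $[j,j+\frac12]$ it is the projection of $r^j$ onto $\{r\mid\langle a_j,r\rangle\le\Gamma\gamma\}$. On $[j+\frac12,j+1]$ it equals $r^{j+1}$. After time $T$ the whole curve is constant.

All these halfspaces contain the origin, so $\|r(t)\|\le1$. When $\gamma=1$ they contain the unit ball, so $r(t)$ is continuous. Conditions (3.1) and (3.2) clearly hold. Condition (3.3) holds when $\gamma=1$ by the choice of $\Gamma$. When $\gamma<1$ its left side is $\langle a_j,r(t)\rangle$, so it holds then too.

The curve thus lies in $K_0$, and it has moderate speed. Furthermore,

$$\dot r=-\lambda a_j,\qquad 0\le\lambda\le4\Gamma,$$

where $\lambda>0$ only when $\gamma<1$ and (3.3) is active.

*Step 3: normal vectors.* If $\lambda>0$, give (3.3) the multiplier $\lambda$. Each $\beta_{il}$ is then 0 or 1, so one of the two pairs of opposite inequalities in (3.2) is active. Use one member of that pair, with multiplier $\lambda|\omega_l|$, to cancel the $u_{il}$-component. This contributes $\lambda\omega_l\beta_{il}$ to the $r_i$-component.

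We obtain a normal vector $\nu'$ of $K_0$ with $u$-component 0, $r$-component $\lambda a_j=-\dot r$, and moderate other components. If $\lambda=0$, take $\nu'=0$.

For each gate choose $\chi_i\in\{0,1\}$ so that the constraint $w_i\ge\chi_iL_i$ is active. Let $R$ be a moderate integer bounding all the quantities $|\dot w_i|+|\nu'_{w_i}|$ and all coefficients of the $L_i$. For $i=N,\dots,1$ define

$$W_i=R+2R\sum_{k>i}W_k,\qquad \mu_i=W_i+\dot w_i+\nu'_{w_i}+\sum_{k>i}\mu_k\chi_k\frac{\partial L_k}{\partial w_i}.$$

The constants $W_i=R(1+2R)^{N-i}$ are moderate, and downward induction gives $0\le\mu_i\le2W_i$. Hence

$$\nu'+\sum_i\mu_i\nabla(\chi_iL_i-w_i)=(\nu_\tau,\,-W-\dot w,\,0,\,-\dot r)\tag{3.4}$$

is a normal vector of $K_0$ at the current point, with $|\nu_\tau|$ moderate. This also applies for $t>T$, where $\dot w=0$ and $\dot r=0$.

*Step 4: scaling.* For an integer $\Lambda\ge1$, let $K$ and $z$ be the images of $K_0$ and the curve under

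$$(\tau,w,u,r)\mapsto(\Lambda\tau,\,w,\,u/\Lambda,\,r).$$

Put $c=(\Lambda,-W,0,0)$. The normal vector (3.4) becomes $\nu=(\nu_\tau/\Lambda,-W-\dot w,0,-\dot r)$. For $t<T$ we get

$$\dot z-c+\nu=(\nu_\tau/\Lambda,\ 0,\ \dot u/\Lambda,\ 0).$$

A sufficiently large moderate $\Lambda$ makes the norm of this vector at most $\varepsilon$, and makes $\Lambda^2>|\nu_\tau|$ at all times.

For $t>T$, the vector $c-\nu$ is a positive multiple of the outer normal to $\tau\le T$. It follows that $c\in N_K(\bar z)$ and that every maximizer has $\tau=T$. This proves (b). Redefining $\nu(t)=c$ for $t>T$ gives (a), with a moderate $B$.

Let $\ell$ be the coordinate vector of $r_7$. For $t\in[j,j+1]$ the point $r(t)$ lies on the segment from $r^j$ to $r^{j+1}$, so Lemma 3.2 gives (c).

*Step 5: nonnegativity.* Translate $z(0)$ to the origin. This preserves (c), since $r_7(0)=0$. Add unused coordinates to make the dimension a square $s^2$. Then apply the rational reflection that exchanges $e_1$ and $(1,\dots,1)/s$.

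Before the reflection, and for $t<T$, the velocity $\dot z$ is $\Lambda e_1$ plus a vector whose norm has a moderate bound independent of $\Lambda$. Take $\Lambda$ at least $s$ times that bound. After the reflection $\dot z\ge0$, and hence $z\ge0$. Isometries preserve (a), (b) and (c). □

The optimal value $\bar v=\langle c,\bar z\rangle$ is computable in polynomial time, since it is the value of a linear program.

## 4. Complexity analysis

We first show that small steps along $c$, alternated with corrections towards $K$, follow the curve $z$.

**Lemma 4.1.** *Let $0<\theta\le1$, $h=\varepsilon\theta/(7B^2)$ and $\xi^0=0$. Suppose that for every $k$ there are a point $v^k$ and a number $h_k\in[0,h]$ such that*

$$\|v^k-\xi\|^2\le\|\xi^k-\xi\|^2-\theta\operatorname{dist}(\xi^k,K)^2\qquad\forall\xi\in K,\tag{4.1}$$

*and $\xi^{k+1}$ is either $v^k+h_kc$ or $(v^k+h_kc)_+$. Put $t_k=\sum_{j<k}h_j$. Then $\|\xi^k-z(t_k)\|\le1/8$ whenever $t_k\le2T$.*

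**Proof.** Write $z_k=z(t_k)$, $E_k=\|\xi^k-z_k\|$ and $\rho_k=\operatorname{dist}(\xi^k,K)$. By (4.1), we have $\operatorname{dist}(v^k,K)\le\rho_k$ and $\|v^k-z_k\|\le E_k$. For almost every $t\in[t_k,t_{k+1}]$, Proposition 3.3(a) gives

$$\begin{aligned}\langle c-\dot z(t),v^k-z_k\rangle&\le\langle\nu(t),v^k-z(t)\rangle+\langle\nu(t),z(t)-z_k\rangle+\varepsilon E_k\\&\le B\rho_k+B^2h_k+\varepsilon E_k.\end{aligned}$$

Taking a positive part does not increase the distance to $z_{k+1}\ge0$. Therefore

$$\begin{aligned}E_{k+1}^2&\le\Big\|v^k-z_k+\int_{t_k}^{t_{k+1}}(c-\dot z)\,dt\Big\|^2\\&\le E_k^2-\theta\rho_k^2+2h_kB\rho_k+6B^2h_k^2+2\varepsilon h_kE_k\\&\le E_k^2+7B^2h_k^2/\theta+2\varepsilon h_kE_k.\end{aligned}$$

If $E_k\le1$, the last expression is at most $E_k^2+3\varepsilon h_k$. By induction, $E_k^2\le3\varepsilon t_k\le6\varepsilon T<1/64$ as long as $t_k\le2T$. □

We say that a sequence $\{\xi^k\}$ *decides* $\Phi$ if it converges and

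- $|\langle\ell,\xi^k\rangle|\le1/8$ for all $k$ when $\Phi$ is false;
- $\lim\langle\ell,\xi^k\rangle\ge3/4$ when $\Phi$ is true.

Any approximation of $\lim\langle\ell,\xi^k\rangle$ within $1/4$ then reveals the truth of $\Phi$.

**Lemma 4.2.** *In Lemma 4.1, suppose also that $\|\xi^k-\bar z\|$ is nonincreasing and that $\xi^k$ converges to a maximizer of $\langle c,\cdot\rangle$ on $K$. Then $\{\xi^k\}$ decides $\Phi$.*

**Proof.** Suppose first that $t_k\ge T$ for some $k$. The first such $k$ has $t_k\le2T$, so $\xi^k$ and all later iterates are within $1/8$ of $\bar z$.

Otherwise $t_k$ increases to some $t_\infty\le T$, and the limit is within $1/8$ of $z(t_\infty)$. Then $t_\infty\ge T-\frac12$ by Proposition 3.3(b).

In both cases every iterate is within $1/8$ of the curve, and Proposition 3.3(c) applies. □

**Proposition 4.3.** *From $\Phi$ one can compute in polynomial time rational $G$, $g$ and $\sigma>0$, where $G^{\mathsf T}G=\sigma I$ and the first two rows of $G$ are $\ell$ and $(1,\dots,1)$, such that each of the iterations*

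$$\xi^{k+1}=\xi^k-\sigma^{-1}G^{\mathsf T}(G\xi^k-g)_+,\tag{4.2}$$

$$\xi^{k+1}=\big(\xi^k-\sigma^{-1}G^{\mathsf T}(G\xi^k-g)_+\big)_+,\tag{4.3}$$

*started at $\xi^0=0$, decides $\Phi$ and satisfies $\langle\ell,\xi^k\rangle<g_1$ for all $k$.*

**Proof.** Let $\eta\in(0,1]$ be a rational number to be chosen. Begin with the rows $\ell$ and $(1,\dots,1)$, the rows of $A$, and the row $-\eta c$. For each of these rows $a$, add the rows $a_ie_j-a_je_i$ for $i<j$. Lagrange's identity states that

$$aa^{\mathsf T}+\sum_{i<j}(a_ie_j-a_je_i)(a_ie_j-a_je_i)^{\mathsf T}=\|a\|^2I.$$

Hence the resulting matrix satisfies $G^{\mathsf T}G=\sigma I$. Here $1\le\sigma\le\sigma_1$, where $\sigma_1$ is the value for $\eta=1$.

Give $A$ the right side $b$, and give $-\eta c$ the right side $-\eta\bar v$. Give all other rows moderate right sides so large that they hold strictly when $\|\xi\|\le2BT$. Since $\|\bar z\|\le BT$, we have $G\bar z\le g$. Every solution of $G\xi\le g$ is a maximizer on $K$.

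Let $\xi$ be such a solution, with $\xi\ge0$ in the case of (4.3). Expanding the square gives

$$\|\xi^{k+1}-\xi\|^2\le\|\xi^k-\xi\|^2-\sigma^{-1}\|(G\xi^k-g)_+\|^2.\tag{4.4}$$

Thus the iterates are bounded, and every accumulation point is such a solution. Applying (4.4) to an accumulation point proves convergence. Taking $\xi=\bar z$ shows that $\|\xi^k-\bar z\|$ is nonincreasing and at most $BT$.

Consequently only the rows of $A$ and the row $-\eta c$ can be violated. The iteration therefore has the form of Lemma 4.1, with

$$v^k=\xi^k-\sigma^{-1}A^{\mathsf T}(A\xi^k-b)_+,\qquad h_k=\frac{\eta^2}{\sigma}\big(\bar v-\langle c,\xi^k\rangle\big)_+\le\eta^2B^2T.$$

Since $A^{\mathsf T}A\preceq\sigma I$, the expansion used in (4.4) and fact (b) give (4.1) with $\theta=1/(\sigma_1H^2)$. This number does not depend on $\eta$. We can therefore choose $1/\eta$ to be a moderate integer with $\eta^2B^2T\le h$. Lemma 4.2 completes the proof. □

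We can now prove the two main results.

**Theorem 4.4.** *Approximating the limit of Method S within $1/4$ is PSPACE-hard in each of the following cases, with $C\neq\emptyset$:*

(a) *$m=2$, $C_1$ is the nonnegative orthant and $C_2$ is an affine subspace;*

(b) *all the sets $C_i$ are halfspaces.*

**Proof.** (a) Let $C_2$ be the set of all points $g-G\xi$, and let $d=g$. We have

$$P_1(g-G\xi)=g-G\xi+(G\xi-g)_+,\qquad P_2x=g-\sigma^{-1}GG^{\mathsf T}(g-x).$$

Hence $x^{(k)}=g-G\xi^k$, with $\xi^k$ given by (4.2). Both sets contain $g-G\bar z$. The first coordinate of the limit is $g_1-\lim\langle\ell,\xi^k\rangle$, which reveals the truth of $\Phi$.

(b) Use the variables $(\xi,s)$ with $s\in R$, and start at the origin. Take the $m_0$ halfspaces of $A\xi\le b$, followed by

$$\eta\big(\bar v-\langle c,\xi\rangle\big)\le s\qquad\text{and}\qquad s\le0.$$

The intersection consists of the points $(\xi,0)$ with $\xi$ a maximizer on $K$. Method S converges to such a point, and the distance to $(\bar z,0)$ never increases.

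The first $m_0$ projections take $(\xi^k,0)$ to a point $(v^k,0)$. The last two take it to $(v^k+h_kc,0)$, where

$$h_k=\frac{\eta^2(\bar v-\langle c,v^k\rangle)_+}{1+\eta^2\|c\|^2}\le\eta^2B^2T.$$

Let $\Delta$ be the sum of the squared lengths of the first $m_0$ steps. These steps reduce the squared distance to each point of $K$ by at least $\Delta$. Also, $\xi^k$ is within $(m_0\Delta)^{1/2}$ of each of the $m_0$ halfspaces. With $\|A\|_F$ the Frobenius norm, it follows that

$$\operatorname{dist}(\xi^k,K)^2\le H^2\|A\|_F^2\,m_0\Delta .$$

So (4.1) holds with $1/\theta$ moderate and independent of $\eta$. Choose $\eta$ as before and apply Lemma 4.2. □

**Theorem 4.5.** *Approximating the limit of Method H within $1/4$ is PSPACE-hard, even when $\operatorname{int}C\ne\emptyset$, in each of the following cases:*

(a) *$m=2$ and each set is a polyhedral cone with mutually orthogonal constraint normals;*

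(b) *all the sets $C_i$ are halfspaces.*

**Proof.** (a) Take

$$C_1=\{x\mid x\le0\},\qquad C_2=\{x\mid G^{\mathsf T}x\le0\},\qquad d=g.$$

The second row of $G$ is $(1,\dots,1)$. Hence, for a sufficiently large moderate $R$, the point $\hat x=(1,\dots,1)+Re_2$ satisfies $-\hat x\in\operatorname{int}C$.

The columns of $G$ are orthogonal, so

$$(I-P_1)x=x_+,\qquad (I-P_2)x=\sigma^{-1}G(G^{\mathsf T}x)_+.$$

By (2.1) and induction,

$$y_2^{(k)}=G\xi^k,\qquad y_1^{(k+1)}=(g-G\xi^k)_+,\tag{4.5}$$

with $\xi^k$ given by (4.3). The first coordinate of $\lim y_1^{(k)}$ is $g_1-\lim\langle\ell,\xi^k\rangle$.

(b) List the halfspaces defining $C_1$, and then those defining $C_2$. For a halfspace $\langle a,x\rangle\le0$, the update (2.1) is a multiple of $a$. It depends on the other multipliers only through their inner products with $a$. Within each of the two groups the normals are orthogonal, so the updates in a group do not affect each other. The sums of the multipliers over the two groups are therefore the vectors (4.5). In particular, the first multiplier converges to $(g_1-\lim\langle\ell,\xi^k\rangle)e_1$. □

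We turn to upper bounds. For Method S, put $\zeta^k=x^{(k)}$ and $F=P_m\cdots P_1$. For Method H with $m=2$, put $\zeta^k=y_2^{(k)}$ and

$$F\zeta=(I-P_2)\big(d-(I-P_1)(d-\zeta)\big).$$

In both cases $\zeta^{k+1}=F\zeta^k$, and $F$ is a composition of $m$ firmly nonexpansive maps. Its set $Z$ of fixed points is nonempty. For Method H this follows from the solvability of (D′) for polyhedra [12, Theorem 3.3]. Let $D=\operatorname{dist}(\zeta^0,Z)$.

Since $y_1^{(k+1)}=(I-P_1)(d-y_2^{(k)})$ is a nonexpansive function of $y_2^{(k)}$, it suffices in both cases to approximate the limit of $\zeta^k$.

**Lemma 4.6.** *The sequence $\{\zeta^k\}$ converges to some $\zeta^\infty\in Z$, and $\|\zeta^k-\zeta^\infty\|\le2De^{-k/\kappa}$, where $D$ and $\kappa$ are moderate.*

**Proof.** Adding the inequalities of firm nonexpansiveness and using the Cauchy–Schwarz inequality gives

$$\|F\zeta-\zeta^*\|^2\le\|\zeta-\zeta^*\|^2-\tfrac1m\|\zeta-F\zeta\|^2\qquad\forall\zeta^*\in Z.\tag{4.6}$$

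Write the Karush–Kuhn–Tucker conditions of the $m$ projections, and choose which member of each complementary pair vanishes. This expresses the graph of $F$ as a union of coordinate projections of nonempty polyhedra, each of polynomial size.

Apply fact (b) to each of these polyhedra, with a common moderate constant $H'$. If it contains a point with $\zeta=F\zeta$, then it contains one of polynomial size, and $\operatorname{dist}(\zeta,Z)\le H'\|\zeta-F\zeta\|$ holds on it. If it does not, then the minimum of $\|\zeta-F\zeta\|_\infty$ on it is the positive value of a linear program, and so is at least $1/H'$.

Hence $D$ is moderate, and

$$\operatorname{dist}(\zeta,Z)\le H'(1+D)\|\zeta-F\zeta\|\qquad\text{whenever }\operatorname{dist}(\zeta,Z)\le D.$$

By (4.6), $\operatorname{dist}(\zeta^k,Z)\le De^{-k/\kappa}$ with $\kappa=2mH'^2(1+D)^2$. Also by (4.6), all later iterates lie within $2\operatorname{dist}(\zeta^k,Z)$ of $\zeta^k$. □

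**Theorem 4.7.** *The limit of Method S for any number of intersecting rational polyhedra, and the limit of Method H for two, can be approximated within $\delta\in(0,1)$ in space polynomial in the input size and $\log(1/\delta)$. Thus both approximation problems are PSPACE-complete.*

**Proof.** By Lemma 4.6, there is a $k$ with polynomially many digits such that $\|\zeta^k-\zeta^\infty\|\le\delta/4$. Apply $F$ that many times, using fact (a), and round each result with error at most $\delta/(4k)$. Since $F$ is nonexpansive, the rounding errors at worst add. Only a counter and the current vector need to be stored. Hardness is given by Theorems 4.4 and 4.5. □

Unless P = PSPACE, no algorithm for these problems runs in time polynomial in the input size and $\log(1/\delta)$. For two sets, polynomial dependence on $1/\delta$ is possible when the error is measured relatively. Note that $D\le\|\zeta^\infty-\zeta^0\|$.

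**Theorem 4.8.** *For two intersecting rational polyhedra, the limit of either method can be approximated within $\delta D$, for $\delta\in(0,1)$, in time polynomial in the input size and $1/\delta$.*

**Proof.** We have $F=\operatorname{prox}_{\varphi_2}\circ\operatorname{prox}_{\varphi_1}$. For Method S the $\varphi_i$ are the indicator functions of the sets. For Method H they are $\delta^*(d-\cdot\,|\,C_1)$ and $\delta^*(\cdot\,|\,C_2)$.

Thus $F$ is the proximal gradient step, with step size 1, for the sum of $\varphi_2$ and the Moreau envelope of $\varphi_1$. The optimality gap at $\zeta^j$ is at most $D^2/(2j)$, and each step reduces it by at least $\frac12\|\zeta^j-\zeta^{j+1}\|^2$ [3, Lemma 2.3 and Theorem 3.1]. The step lengths are nonincreasing. Summing over $k/2\le j<k$ gives

$$\|\zeta^k-F\zeta^k\|\le2D/k\qquad\text{for even }k\ge2.\tag{4.7}$$

For an integer $\lambda\ge1$ put $\alpha=\lambda/(1+\lambda)$. Let $Jv$ be the unique solution $w$ of $w=(1-\alpha)v+\alpha Fw$. The map $J$ is nonexpansive, and $\|Jv-v\|\le\lambda\|v-Fv\|$. Comparing optimality conditions shows that $Jv=(1-\alpha)v+\alpha p_2$, where $(p_1,p_2)$ minimizes

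$$\varphi_1(p_1)+\alpha\varphi_2(p_2)+\tfrac\alpha2\|p_1-p_2\|^2+\tfrac{1-\alpha}2\|p_1-v\|^2.$$

After any support functions are expressed by linear programming duality, this is a convex quadratic program. So $Jv$ can be computed in polynomial time.

We compare $J$ with $F$ by the argument of Crandall and Liggett [8]. The numbers $b_{i,j}=\|J^iv-F^jv\|$ satisfy $b_{i,j}\le(1-\alpha)b_{i-1,j}+\alpha b_{i,j-1}$ for $i,j\ge1$. We claim that

$$b_{i,j}^2\le\big[(i\lambda-j)^2+i\lambda(\lambda+1)\big]\,\|v-Fv\|^2.$$

This is clear when $i=0$ or $j=0$. The expression in brackets satisfies the recurrence with equality, so the claim follows by induction and convexity of the square.

Let $N$ be even, and take $i=N$, $j=k=N\lambda$ and $v=\zeta^k$. By (4.7),

$$\|J^N\zeta^k-\zeta^{2k}\|\le3D/\sqrt N.$$

Compute $\zeta^N$ directly, and then apply $J^N$ for $\lambda=1,2,4,\dots,2^{s-1}$ in turn. By nonexpansiveness, the result is within $3sD/\sqrt N$ of the iterate with index $N2^s$. By Lemma 4.6, a polynomially bounded $s$ puts that iterate within $\delta D/8$ of the limit. Choose $N\ge(24s/\delta)^2$, and round the intermediate results with total error at most $\delta D/8$.

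Polynomially many digits suffice for the rounding. Indeed, either $\zeta^0$ is a fixed point and there is nothing to compute, or $D\ge\frac12\|\zeta^0-F\zeta^0\|$ shows that $1/D$ is moderate. □

We do not claim either upper bound for Method H with three or more sets, because the proofs use nonexpansiveness of the dual iteration.

## 5. Applications

(1) *Variational descriptions of the limit*

Suppose that one could construct in polynomial time a convex quadratic program whose solution gives the limit of Method S or of Method H, even within $1/4$. Then fact (a) and Theorem 4.4 or 4.5 would imply P = PSPACE.

More generally, suppose that every instance had an approximation of its limit within $1/4$ whose accuracy could be certified, with a certificate checkable in time polynomial in the input size. Then NP = PSPACE.

(2) *Coordinate descent and the lasso*

Write the halfspaces of Theorem 4.5(b) as $\langle a_i,x\rangle\le0$, scaled so that $\langle a_i,\hat x\rangle=1$. This leaves $a_1=e_1$ unchanged. With $y_i=\lambda_ia_i$, Method H is exact cyclic coordinate descent, started at zero, for

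$$\min\ \tfrac12\Big\|d-\sum\lambda_ia_i\Big\|^2\quad\text{s.t.}\quad\lambda\ge0.\tag{5.1}$$

Hence the nonnegative least squares solution that coordinate descent selects is PSPACE-hard to approximate within $1/4$.

The same holds for the lasso, whose connection with Dykstra's algorithm is discussed in [23]. Up to an additive constant,

$$\tfrac12\Big\|d+\alpha\hat x-\sum\lambda_ia_i\Big\|^2+\alpha\sum|\lambda_i|=\tfrac12\Big\|d-\sum\lambda_ia_i\Big\|^2+\alpha\sum(|\lambda_i|-\lambda_i).$$

During coordinate descent on (5.1) the residual has norm at most $\|d\|$. If $2\alpha\ge\|d\|\max_i\|a_i\|$, each coordinate minimizer for (5.1) is therefore also the coordinate minimizer for this lasso problem. The two runs coincide.

(3) *Gradient and proximal methods*

Iteration (4.2) is gradient descent on the convex function $\frac12\|(G\xi-g)_+\|^2$. The gradient is $\sigma$-Lipschitz and the step size is $1/\sigma$. So the minimizer selected by gradient descent on a smooth convex piecewise quadratic function is PSPACE-hard to approximate within $1/4$.

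The proximal point method for maximizing $\langle c,\cdot\rangle$ on $K$ is $v^{k+1}=P_K(v^k+hc)$, where $P_K$ is the projector onto $K$. Start it at $v^0=0$. Lemma 4.1 applies with $\theta=1$, $h_k=h$ and $v^k=P_K\xi^k$. When $kh$ first reaches $T$ we have $\|v^k-\bar z\|\le1/8$. This bound persists, because $\bar z$ is a fixed point of the nonexpansive iteration. The limit of this method is therefore equally hard to approximate.

(4) *Active sets and skipping iterations*

For halfspaces, it is PSPACE-hard to decide whether Method H ever drops a given constraint, that is, whether $y_1^{(k)}=0$ for some $k\ge1$. To see this, replace $g_1$ by $1/2$ in Theorem 4.5(b). The first multiplier in iteration $k+1$ becomes $(\frac12-\langle\ell,\xi^k\rangle)_+e_1$. The sequence $\xi^k$ is unchanged up to the first index at which $\langle\ell,\xi^k\rangle\ge\frac12$. Such an index exists exactly when $\Phi$ is true.

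Finally, by Lemma 4.6 the limits in Theorems 4.4 and 4.5 are within $1/100$ of an iterate whose index has polynomially many digits. The gap between $1/8$ and $3/4$ absorbs this additional error. It is thus also PSPACE-hard to approximate $x^{(k)}$ in Method S, or $(y_1^{(k)},\dots,y_m^{(k)})$ in Method H, within $1/4$ when $k$ is given in binary.

## References

[1] J.-B. Baillon, P.L. Combettes and R. Cominetti, "There is no variational characterization of the cycles in the method of periodic projections," *Journal of Functional Analysis* 262 (2012) 400–408.

[2] D.A. Barrington, "Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹," *Journal of Computer and System Sciences* 38 (1989) 150–164.

[3] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM Journal on Imaging Sciences* 2 (2009) 183–202.

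[4] J.P. Boyle and R.L. Dykstra, "A method for finding projections onto the intersection of convex sets in Hilbert spaces," in: *Advances in Order Restricted Statistical Inference*, Lecture Notes in Statistics 37 (Springer, 1986) pp. 28–47.

[5] L.M. Bregman, "The method of successive projection for finding a common point of convex sets," *Soviet Mathematics Doklady* 6 (1965) 688–692.

[6] J.-Y. Cai and M. Furst, "PSPACE survives constant-width bottlenecks," *International Journal of Foundations of Computer Science* 2 (1991) 67–76.

[7] V. Chatziafratis, T. Roughgarden and J.R. Wang, "On the computational power of online gradient descent," in: *Proceedings of the 32nd Conference on Learning Theory* (2019).

[8] M.G. Crandall and T.M. Liggett, "Generation of semi-groups of nonlinear transformations on general Banach spaces," *American Journal of Mathematics* 93 (1971) 265–298.

[9] Y. Disser and N. Mosis, "Wolfe's minimum-norm-point method generalizes the simplex method," arXiv:2611.12680.

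[10] D. Dobkin, R.J. Lipton and S. Reiss, "Linear programming is log-space hard for P," *Information Processing Letters* 8 (1979) 96–97.

[11] J. Fearnley and R. Savani, "The complexity of the simplex method," in: *Proceedings of the 47th ACM Symposium on Theory of Computing* (2015) pp. 201–208.

[12] S.-P. Han, "A successive projection method," *Mathematical Programming* 40 (1988) 1–14.

[13] C. Hildreth, "A quadratic programming procedure," *Naval Research Logistics Quarterly* 4 (1957) 79–85.

[14] A.J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards* 49 (1952) 263–265.

[15] H.S. Hundal, "An alternating projection that does not converge in norm," *Nonlinear Analysis* 57 (2004) 35–61.

[16] V. Klee and G.J. Minty, "How good is the simplex algorithm?" in: O. Shisha, ed., *Inequalities III* (Academic Press, 1972) pp. 159–175.

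[17] M.K. Kozlov, S.P. Tarasov and L.G. Khachiyan, "Polynomial solvability of convex quadratic programming," *Soviet Mathematics Doklady* 20 (1979) 1108–1111.

[18] Z.-Q. Luo and P. Tseng, "On the convergence of a matrix splitting algorithm for the symmetric monotone linear complementarity problem," *SIAM Journal on Control and Optimization* 29 (1991) 1037–1060.

[19] G.P. McCormick, "Computability of global solutions to factorable nonconvex programs: Part I," *Mathematical Programming* 10 (1976) 147–175.

[20] J. Park, "A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization," arXiv:2612.49630.

[21] A. Schrijver, *Theory of Linear and Integer Programming* (Wiley, 1986).

[22] L.J. Stockmeyer and A.R. Meyer, "Word problems requiring exponential time," in: *Proceedings of the 5th ACM Symposium on Theory of Computing* (1973) pp. 1–9.

[23] R.J. Tibshirani, "Dykstra's algorithm, ADMM, and coordinate descent: Connections, insights, and extensions," in: *Advances in Neural Information Processing Systems* 30 (2017).

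[24] X. Wang and T.K. Pong, "Convergence rate analysis of a Dykstra-type projection algorithm," arXiv:2301.03026.
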